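\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Out}{\mathbb{O}}
\newcommand{\Lot}{\mathcal{L}}

\title{How much power will artificial agents give up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is often argued that advanced AI agents will seek power because power serves most final goals. The existing theorems to this effect need special structure, typically that one option contain a relabeled copy of the other. This paper proves a power-seeking theorem for arbitrary pairs of decision trees. I define a numerical measure of power, in bits, and show that under any log-concave distribution over utility functions, the probability that an agent is willing to give up $g$ bits is at most $2^{-g}$. The bound is sharp, and under the uniform distribution it essentially determines the measure. I then treat all symmetric distributions by finding, for every utility function, the greatest amount of power that most of its permutations will give up, to within an absolute constant. Some margin of error is unavoidable, since instrumentally convergent steps lead from almost any decision tree to any other. Finally, I find how great a risk of failure a random agent will accept in a bid for absolute power.
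\end{abstract}

\section{Introduction}

One of the main arguments that advanced artificial intelligence (AI) could be catastrophic rests on a claim about means and ends. Whatever an agent ultimately wants, the claim goes, it will do better with more options, more resources and less interference. We can therefore expect it to seek these things even if we know nothing of its final goals. This is the thesis that power is a \emph{convergent instrumental goal} \citep{omohundro,bostrom,carlsmith}.

The thesis is disputed. \citet{gallow} argues that the tendencies of agents with random goals are much more modest than its defenders suppose. \citet{thorstad} points out that the argument for catastrophe needs agents to pursue a great deal of power at the expense of other things they value, and argues that no existing defense shows that they will.

The formal literature gives the critics some support. \citet{turner2021} show that, in a Markov decision process, one action tends to be optimal over another when its options contain a relabeled copy of the other's, subject to further structural conditions. \citet{turner2022} obtain larger majorities from multiple copies, and \citet{krakovna} apply these ideas to trained agents. \citet{benson} work with a particular model of resource allocation. But an attempt to gain power usually closes some doors and can go wrong. It need not contain a copy of the alternative, and then the theorems about copies do not apply.

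\citet{tarsney} sets the problem in a general framework of finite decision trees and random utility functions. He considers four power relations, all based on inclusion between sets of lotteries, and all leaving many pairs of trees unranked. He asks whether there is a \emph{numerical} measure of power from which we could quantify the probability that a random agent picks one tree over another. His answer is negative: no complete ranking is convergent under all the distributions over goals that he admits. He also names, as the most interesting quantitative question left open, the probability that an agent will try for power when the attempt might fail at a high cost.

My aim is to show that there is such a measure after all, provided that we ask it to predict only when the difference in power is appreciable. There are two main results.

The first (Proposition \ref{p:main}) says that, for \emph{any} two decision trees and any log-concave distribution over utility functions, an agent is willing to take the tree with $g$ fewer bits of power with probability at most $2^{-g}$. Nothing is assumed about how the trees are related, the distribution need not be symmetric, and the number of outcomes plays no role. The key observation is that agents who disagree sharply about two trees must be far apart in the cross-ratio geometry of the space of goals, where a sharp isoperimetric inequality of \citet{lv} applies.\footnote{The closest precedent I know for this use of log-concavity is the mean voter theorem of \citet{caplin}. There the voters who prefer one alternative to another form a half-space. Here the agent optimizes within each tree, so the agents who prefer one tree need not form a convex or even a connected set.}

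The second (Proposition \ref{p:resist}) drops log-concavity and covers all of Tarsney's distributions with one fixed measure. Each utility function $u$ has an explicit index $\kappa(u)$, which reflects how unevenly its values are spaced. The greatest amount of power that a majority of the permutations of $u$ will ever give up is $\log_2\kappa(u)$ bits, to within an absolute constant. So we can say which kinds of final goals produce a general tendency to seek power and which do not.

After the setup (\S\ref{s:setup}), I define the measure (\S\ref{s:measure}). In \S\ref{s:main} I prove the first result and show that it leaves little freedom in the choice of measure. In \S\ref{s:resist} I prove the second. \S\ref{s:margin} shows that the restriction to appreciable differences cannot be removed, whichever measure and symmetric distribution we choose. \S\ref{s:absolute} answers the question about risky bids for power, and \S\ref{s:conclusion} notes what remains open.

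These results concern one premise of the argument for catastrophic risk. They say what follows from a distribution over goals, and leave open which distribution describes the AI systems we will build.

\section{Setup}
\label{s:setup}

The framework is that of \citet{tarsney}. There is a finite set $\Out$ of $n\ge 3$ outcomes. A \emph{tree} is a finite decision tree, made of choice nodes and chance nodes, with outcomes at its leaves. Each strategy for a tree $t$, pure or mixed, yields a lottery over outcomes. The set $\Lot(t)$ of these lotteries is a polytope, and every polytope of lotteries arises from some tree. An agent with utility function $u\in[0,1]^{\Out}$ values a lottery $l$ at its expected utility $u(l)$, and values a tree at
\[
u(t)=\max_{l\in\Lot(t)}u(l).
\]
Offered a choice of trees, it takes one of greatest value, breaking ties at random. For nonempty $S\subseteq\Out$, the \emph{sure menu} $m_S$ is the tree in which the agent simply picks an outcome from $S$. \emph{Absolute power} is the tree $t^*=m_{\Out}$.

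A \emph{prior} is a probability distribution over utility functions. It is \emph{symmetric} if it is invariant under permutations of the outcomes and gives probability zero to the constant functions. Tarsney also requires that sets of positive volume have positive probability, which will not matter here. He calls a relation on trees \emph{weakly} (\emph{strictly}) \emph{instrumentally convergent} if, under every prior that he admits, the higher-ranked tree in a binary choice is taken with probability at least (more than) one half.

A prior is \emph{log-concave} if it has a density with concave logarithm on some affine subspace of positive dimension. (The density may vanish outside a convex set.) For such priors I assume throughout that no outcome has utility $1$ almost surely. The basic example is the \emph{uniform prior}, under which the utilities are independent and uniform on $[0,1]$. Others are truncated Gaussians with arbitrary means and correlations, and uniform distributions on convex sets of utility functions. Because the subspace may be proper, we can also require utility to be a linear function of a few features of the outcome.

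I write $\log$ for the base 2 logarithm and $\gamma\approx0.577$ for Euler's constant.

\section{Measuring power}
\label{s:measure}

An agent is in a powerful position if, for typical goals it might have, it could come close to the best possible result. Call
\[
r_t(u)=1-u(t)
\]
the agent's \emph{shortfall} in $t$. We will count each halving of the typical shortfall as one bit of power.

\begin{description}
\item[Power] The power of $t$ relative to a prior $\mu$ is $\Pow_\mu(t)=\E_{u\sim\mu}[-\log r_t(u)]$. When $\mu$ is the uniform prior, we write $\Pow(t)$.
\end{description}

This is finite for log-concave $\mu$, since $r_t(u)\ge\min_o(1-u(o))$ and each $1-u(o)$ either is a positive constant or has a bounded density. It is a feature of the tree and the prior, fixed before any particular agent's goals are drawn.\footnote{Averaging optimal value over goals is the idea behind the POWER of \citet{turner2021}. Counting halvings as bits recalls the ``optimization power'' of \citet{yudkowsky}, which is defined for a single goal. \citet{heitzig} also measure power in bits, as part of an objective for an AI system to pursue. The contribution here is the connection with choice probabilities.}

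The measure $\Pow$ ranks all trees. It is unchanged when outcomes are relabeled and increases when $\Lot(t)$ is enlarged, so it extends all four of Tarsney's relations. Under the uniform prior, the shortfall in a sure menu of $k$ outcomes is the least of $k$ independent uniform variables. Hence $\E r_{m_S}=1/(k+1)$ and $\Pow(m_S)=(1+\frac12+\dots+\frac1k)\log e$, so that
\begin{equation}\label{e:menu}
\log k+\gamma\log e<\Pow(m_S)\le\log k+\log e .
\end{equation}
Doubling the size of a large menu thus adds about one bit. By Jensen's inequality, a tree offering a single lottery has between $1$ and $\log e\approx1.44$ bits, and in general
\begin{equation}\label{e:jensen}
2^{-\Pow_\mu(t)}\le\E_\mu r_t .
\end{equation}

\section{How likely is an agent to give up power?}
\label{s:main}

One might suspect that power, so defined, is attractive by definition. But a tree can be much better on average and still be worse for most agents.\footnote{Let the utilities be independent, each uniform on $[1-\eta,1]$ with probability $0.9$ and zero otherwise, and let $n$ be large. Let $t$ yield the uniform lottery with probability $100\eta$ and absolute power otherwise. Its shortfall is about $10\eta$, so about $90\%$ of agents prefer a given sure outcome to $t$. Yet $\Pow_\mu(t)$ exceeds the power of that outcome by $0.1\log(1/\eta)-O(1)$, which is unbounded as $\eta\to0$.} The first main result is that under a log-concave prior this cannot happen.

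\begin{proposition}\label{p:main}
Let $u$ be drawn from a log-concave prior $\mu$. Let $t$ and $t'$ be any two trees, and let $g=\Pow_\mu(t)-\Pow_\mu(t')$. Then
\[
\Pr[u(t')\ge u(t)]\le 2^{-g}.
\]
More generally, $\Pr[r_{t'}\le c\,r_t]\le c\,2^{-g}$ for every $c>0$.
\end{proposition}

The proof uses the following result. Let $C$ be a convex body, and let $x,y$ be distinct interior points. Let $a,b$ be the endpoints of the chord of $C$ through them, in the order $a,x,y,b$. The \emph{cross-ratio distance} between $x$ and $y$ is
\[
d(x,y)=\frac{|x-y|\,|a-b|}{|a-x|\,|y-b|}=\frac{|a-y|\,|x-b|}{|a-x|\,|y-b|}-1 .
\]

\begin{quote}
\textbf{Cross-ratio isoperimetry} (\citealp[Theorem 2.5]{lv}; for uniform distributions, \citealp{lovasz}). Let $\mu$ have a log-concave density with support $C$. If $A,B\subseteq C$ are disjoint measurable sets with $d(x,y)\ge d_0$ for all $x\in A$ and $y\in B$, then
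\[
1-\mu(A)-\mu(B)\ge d_0\,\mu(A)\,\mu(B).
\]
\end{quote}

\begin{proof}[Proof of Proposition \ref{p:main}]
Let $C$ be the support of $\mu$, regarded as a convex body in its affine hull. Say that a continuous function $f\ge0$ on $C$ is \emph{admissible} if it is positive on the interior of $C$, $\ln f$ is integrable, and
\begin{equation}\label{e:mix}
f(\theta x+(1-\theta)y)\ge\theta f(x)\qquad\text{for all }x,y\in C\text{ and }\theta\in[0,1].
\end{equation}
A shortfall is nonnegative and concave, being a minimum of affine functions, so it satisfies \eqref{e:mix}. It is positive on the interior of $C$ because each $1-u(o)$ is. So positive multiples of shortfalls are admissible. We will show that, for any admissible $f$ and $h$,
\begin{equation}\label{e:key}
\Pr[f\le h]\le\exp(\E\ln h-\E\ln f).
\end{equation}
The proposition is the case $f=r_{t'}$ and $h=c\,r_t$.

Let $A$ be the set of interior points at which $f\le h$, and let $p=\mu(A)$. We may assume $p>0$. For $\lambda>1$, let $B_\lambda$ be the set of interior points at which $f\ge\lambda h$. Take $x\in A$ and $y\in B_\lambda$, with chord endpoints $a,b$ as above. Since $x$ lies between $a$ and $y$, and $y$ lies between $x$ and $b$, condition \eqref{e:mix} gives
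\[
f(x)\ge\frac{|a-x|}{|a-y|}\,f(y)\qquad\text{and}\qquad h(y)\ge\frac{|y-b|}{|x-b|}\,h(x).
\]
Therefore
\[
\lambda\le\frac{f(y)}{h(y)}\cdot\frac{h(x)}{f(x)}\le\frac{|a-y|\,|x-b|}{|a-x|\,|y-b|}=1+d(x,y).
\]
Cross-ratio isoperimetry now gives $1-p-\mu(B_\lambda)\ge(\lambda-1)\,p\,\mu(B_\lambda)$, that is,
\[
\mu(B_\lambda)\le\frac{1-p}{1-p+\lambda p}.
\]
Integrating over $\lambda$,
\[
\E\ln\frac fh\le\int_1^\infty\mu(B_\lambda)\,\frac{d\lambda}{\lambda}
\le\left[\ln\frac{\lambda}{1-p+\lambda p}\right]_{1}^{\infty}=\ln\frac1p ,
\]
which is \eqref{e:key}.
\end{proof}

The bound is sharp for every $g>0$. Under the uniform prior, a sure menu of $k$ outcomes is as good as absolute power with probability $k/n$. If $k,n\to\infty$ with $k/n\to2^{-g}$, the difference in power tends to $g$. The ties can be turned into strict preferences for the menu by giving $t^*$ an arbitrarily small chance of being replaced by the uniform lottery.

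Proposition \ref{p:main} is not confined to binary choices. Let $t$ be the subtree at any choice node, and let $t'$ result from keeping only some of the actions there. The probability that one of those actions is optimal is at most $2^{\Pow_\mu(t')}/2^{\Pow_\mu(t)}$. This is a one-sided form of the choice rule of \citet{luce}, with $2^{\Pow_\mu}$ serving as an effective number of options.

The inequality can be read in two directions. An advantage of more than one bit wins a majority of agents, and an advantage of ten bits wins more than $99.9\%$ of them. Conversely, a tree that is chosen at least half the time has at most one bit less power than the alternative. Since the uniform prior is one of Tarsney's, it follows that \emph{every} weakly instrumentally convergent relation $\succcurlyeq$ satisfies
\[
t'\succcurlyeq t\ \Longrightarrow\ \Pow(t')\ge\Pow(t)-1 .
\]
This gives a precise form to his suggestion that all convergent goals are connected with power \citep[n.~5]{tarsney}: none of them can oppose power by more than one bit in a single choice.

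The proof also reaches beyond expected utility maximization. Condition \eqref{e:mix} holds whenever the shortfall of a tree is a nondecreasing, positively homogeneous function of the shortfalls $1-u(o)$ of the outcomes. So the proposition holds, with power computed from the agent's own way of evaluating trees, for agents who maximize rank-dependent utility, who maximize the least expected utility over a set of probability assignments, or who expect some nodes to be controlled by an adversary.

It reaches beyond complete ignorance as well. Learning that an agent regards a given strategy as optimal in a training problem imposes linear inequalities on $u$. Observing a noisy comparison of two lotteries, under the usual logistic model, multiplies the density by a log-concave function. In both cases a log-concave prior yields a log-concave posterior $\mu$, and the proposition applies to $\Pow_\mu$. Training of this kind changes which positions count as powerful, but the same law holds afterwards.

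At the price of a small constant, we can replace our measure with the more familiar average optimal value.

\begin{proposition}\label{p:average}
Under any log-concave prior, and for any trees $t$ and $t'$,
\[
\Pr[u(t')\ge u(t)]\le e^{\gamma}\,\frac{1-\E u(t)}{1-\E u(t')},\qquad\text{where }e^\gamma<1.79 .
\]
\end{proposition}

\begin{proof}
By Proposition \ref{p:main} and \eqref{e:jensen}, it is enough to show that every concave admissible $f$ satisfies
\begin{equation}\label{e:reverse}
\exp(\E\ln f)\ge e^{-\gamma}\,\E f .
\end{equation}
This is a standard comparison with the exponential distribution \citep[cf.][]{barlow}. Marginals of log-concave functions are log-concave \citep{prekopa}, so $G(x)=\Pr[f>x]$ is log-concave. Let $m=\E f$. Then $\ln G(x)+x/m$ is concave and vanishes at $0$. Hence $G(x)-e^{-x/m}$ is nonnegative up to some point $x_0$ and negative after it. Its integral over $[0,\infty)$ is zero and $f$ is bounded, so $0<x_0<\infty$. An exponential variable with mean $m$ has expected natural logarithm $\ln m-\gamma$, so
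\[
\E\ln f-(\ln m-\gamma)=\int_0^\infty\frac{G(x)-e^{-x/m}}{x}\,dx\ge\frac1{x_0}\int_0^\infty\bigl(G(x)-e^{-x/m}\bigr)\,dx=0 .\qedhere
\]
\end{proof}

This applies to any finite discounted Markov decision process with state rewards in $[0,1]$, because the normalized discounted distributions of future states that an agent can bring about form a polytope of lotteries. The average optimal value of that polytope at a state $s$ is what \citet{turner2021} call $\mathrm{POWER}(s)$. Write $\mathrm{POWER}(s,a)$ for the same quantity when the first action must be $a$. Then for log-concave reward distributions,
\[
\Pr[a\text{ is optimal at }s]\le e^\gamma\,\frac{1-\mathrm{POWER}(s)}{1-\mathrm{POWER}(s,a)} .
\]
Turner et al.\ connect POWER with optimality probability by deriving tendencies in both from a symmetry of the environment. Here the one bounds the other directly, in every environment.

Could some quite different measure obey the same law as ours? A constant measure does so trivially. But once we fix the two ends of the scale, there is little room left.

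\begin{proposition}\label{p:unique}
Let $\Phi$ be a real function on trees such that, under the uniform prior, $\Pr[u(t')\ge u(t)]\le2^{\Phi(t')-\Phi(t)}$ for all $t$ and $t'$. If $\Phi$ agrees with $\Pow$ on single sure outcomes and on $t^*$, then $|\Phi(t)-\Pow(t)|<4$ for every tree $t$, whatever the number of outcomes.
\end{proposition}

\begin{proof}
Consider first a sure menu $m_S$ of $k$ outcomes. A given member of $S$ is as good as $m_S$ with probability $1/k$, and $m_S$ is as good as $t^*$ with probability $k/n$. Hence
\[
\Pow(t^*)-\log(n/k)\le\Phi(m_S)\le\log e+\log k .
\]
So $\Phi(m_S)$ satisfies the bounds \eqref{e:menu} too, and differs from $\Pow(m_S)$ by less than $1$. Note also that adding an outcome to a sure menu adds less than one bit to $\Pow$.

Now take any $t$. If $\Pow(t^*)<\Pow(t)+1$, then $\Phi(t)\le\Phi(t^*)<\Pow(t)+1$. Otherwise, since $\Pow(t)+1\ge2>\log e$, some sure menu has $\Pow(t)+1\le\Pow(m_S)<\Pow(t)+2$. By Proposition \ref{p:main} it is preferred to $t$ with probability at least $1/2$. So $\Phi(t)\le\Phi(m_S)+1<\Pow(t)+4$.

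For the other direction, suppose first that $\Pow(t)<\log e+1$. For $l\in\Lot(t)$ and $o\in\Out$, replacing $u$ by $1-u$ shows that $u(l)-u(o)$ is symmetrically distributed about zero. Thus $\Pr[u(t)\ge u(o)]\ge1/2$, and $\Phi(t)\ge\log e-1>\Pow(t)-2$. Otherwise, since $\Pow(t)\le\Pow(t^*)$, some sure menu has $\Pow(t)-2<\Pow(m_S)\le\Pow(t)-1$. Then $t$ is preferred to it with probability at least $1/2$, so $\Phi(t)\ge\Phi(m_S)-1>\Pow(t)-4$.
\end{proof}

\section{Which final goals resist power?}
\label{s:resist}

Log-concavity is a substantive assumption, and $\Pow_\mu$ varies with the prior. Let us now fix the single measure $\Pow$ and ask what it predicts under an arbitrary symmetric prior. Any such prior can be sampled by first drawing a utility function and then permuting it at random. So it is enough to understand the permutations of one utility function.

Given a nonconstant $u$, list the outcomes from best to worst, and let $d_k$ be the amount by which the $k$th falls short of the first. Thus $0=d_1\le d_2\le\dots\le d_n$.

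\begin{description}
\item[Resistance] The resistance of $u$ is
\[
\kappa(u)=\max_{1\le j\le n}\frac{js}{s+d_j},\qquad\text{where}\quad s=\max_{1\le k\le n}\frac{d_1+\dots+d_k}{k^2}.
\]
\end{description}

Roughly, $s$ is the steepest average rate at which utility falls as we move down from the top of the list, and $\kappa$ compares this with the shallowest such rate. Resistance lies between $1$ and $n$, and is unchanged by positive affine transformations of $u$. It equals $1$ if the utilities are evenly spaced. The second main result says that this one number settles how much power goals of a given shape can forgo.

\begin{proposition}\label{p:resist}
Let $u$ be any nonconstant utility function, and let $\kappa=\kappa(u)$.
\begin{enumerate}
\item[(i)] For any trees $t,t'$ with $\Pow(t)-\Pow(t')=g$, the fraction of permutations of $u$ that weakly prefer $t'$ is at most
\[
\delta\,\bigl(1+\ln(1/\delta)\bigr),\qquad\text{where }\delta=\min\{1,\ 320\,\kappa\,2^{-g}\}.
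\]
In particular, it is less than $1/2$ whenever $g\ge\log\kappa+11$.
\item[(ii)] There are trees $t,t'$ with $\Pow(t)-\Pow(t')\ge\log\kappa-6$ such that at least $2/3$ of the permutations of $u$ strictly prefer $t'$.
\end{enumerate}
\end{proposition}

We need two facts about the order statistics $U_1<\dots<U_n$ of $n$ independent uniform variables on $[0,1]$. For $y\ge1$,
\begin{equation}\label{e:order}
\Pr\Bigl[\min_k\frac{U_k}{k}<\frac1{yn}\Bigr]=\frac1y
\qquad\text{and}\qquad
\Pr\Bigl[\max_k\frac{U_k}{k}>\frac yn\Bigr]\le\frac1y .
\end{equation}
The first is due to \citet{daniels}. The second is Doob's maximal inequality: $U_k/k$ is the average of the first $k$ of $n+1$ exchangeable spacings, and so is a reversed martingale with mean $1/(n+1)$.

\begin{proof}[Proof of Proposition \ref{p:resist}]
Generate a random permutation of $u$ by drawing a uniformly random ranking $\sigma:\Out\to\{1,\dots,n\}$ and giving $o$ the utility $\max u-d_{\sigma(o)}$. For a function $x$ on $\Out$, write $x[t]=\min_{l\in\Lot(t)}\sum_o l(o)x(o)$. This is nondecreasing and positively homogeneous in $x$.

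(i) We first transfer Proposition \ref{p:main} from utilities to ranks. Let $Z=\sigma[t]/\sigma[t']$. Draw $U_1<\dots<U_n$ independently of $\sigma$, so that $v(o)=1-U_{\sigma(o)}$ is distributed according to the uniform prior. By \eqref{e:order}, with probability at least $1/2$ we have $k/(4n)\le U_k\le4k/n$ for all $k$. If this happens and $Z\ge z$, then
\[
r_{t'}(v)\le\frac4n\,\sigma[t']\le\frac{4}{nz}\,\sigma[t]\le\frac{16}{z}\,r_t(v).
\]
The two events are independent, so Proposition \ref{p:main} gives
\begin{equation}\label{e:rank}
\Pr[Z\ge z]\le32\cdot2^{-g}/z\qquad\text{for all }z>0 .
\end{equation}

Next we pass from ranks to the permuted $u$. Let $\ell(o)=s+d_{\sigma(o)}$. The agent weakly prefers $t'$ just in case $\ell[t']\le\ell[t]$. A few outcomes at the bottom of the list may be far worse than their ranks suggest, so we will average over the order of the bottom half. Let $m=\lfloor n/2\rfloor$ and $\rho(o)=\min\{\sigma(o),m+1\}$. Then $\sigma/2\le\rho\le\sigma$. The definition of $\kappa$ gives $\ell\ge s\sigma/\kappa$, and hence
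\begin{equation}\label{e:lower}
\ell[t']\ge s\,\rho[t']/\kappa .
\end{equation}
For $k\le m$, we have $kd_k\le d_{k+1}+\dots+d_{2k}\le4k^2s$, so $d_k\le4ks$. The average of $d_{m+1},\dots,d_n$ is at most $n^2s/(n-m)\le2ns\le4(m+1)s$. Given $\rho$, the outcomes with $\rho(o)=m+1$ are in uniformly random order. It follows that $\E[\ell(o)\mid\rho]\le5s\rho(o)$ for every $o$. Evaluating $\ell$ on a lottery that attains $\rho[t]$, chosen as a function of $\rho$ alone, we get
\[
\E\bigl[\,\ell[t]\bigm|\rho\,\bigr]\le5s\,\rho[t].
\]
By \eqref{e:lower} and Markov's inequality, the probability given $\rho$ that $\ell[t']\le\ell[t]$ is at most $5\kappa\,\rho[t]/\rho[t']$, which is at most $10\kappa Z$. So by \eqref{e:rank}, the unconditional probability is at most
\[
\E\min\{1,10\kappa Z\}=\int_0^1\Pr[10\kappa Z\ge y]\,dy\le\int_0^1\min\{1,\delta/y\}\,dy=\delta\bigl(1+\ln(1/\delta)\bigr).
\]
This is increasing in $\delta$, and is less than $0.45$ at $\delta=320/2^{11}$.

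(ii) Call $\max u$ minus the agent's value for a tree its \emph{regret} in that tree. Let $k$ and $j$ attain the maxima that define $s$ and $\kappa$. The average of $d_1,\dots,d_k$ is $sk$, so both $d_k$ and the average of $d_1,\dots,d_n$ are at least $sk$.

If $k\le n/6$, let $b$ be a sure menu of $\lfloor n/(6k)\rfloor$ outcomes. It contains one of the $k$ top-ranked outcomes with probability at most $1/6$. If $k>n/6$, let $b$ be the uniform lottery. In either case the regret in $b$ is at least $sk$ with probability at least $5/6$, and $\E r_b\le6k/n$ under the uniform prior.

Let $b'$ be a sure menu of $\min\{n,\lceil2n/j\rceil\}$ outcomes. It misses all $j$ top-ranked outcomes with probability at most $e^{-2}<1/6$. So the regret in $b'$ is at most $d_j$ with probability at least $5/6$. By \eqref{e:menu}, $2^{-\Pow(b')}\ge j/(3en)$.

Put $w=(s+d_j)/s=j/\kappa$ and $x=\min\{w,k\}\ge1$. Let $t$ yield $b$ with probability $x/k$ and absolute power otherwise. Let $t'$ yield $b'$ with probability $x/w$ and absolute power otherwise. With probability at least $2/3$, the regret in $t$ is at least $xs$ while the regret in $t'$ is at most $xd_j/w<xs$. On the other hand, by \eqref{e:jensen} and the inequality $r_{t'}\ge(x/w)\,r_{b'}$,
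\[
2^{-\Pow(t)}\le\frac{6x}{n}+\frac1{n+1}\le\frac{7x}{n}
\qquad\text{and}\qquad
2^{-\Pow(t')}\ge\frac xw\cdot\frac{j}{3en}=\frac{x\kappa}{3en}.
\]
So $\Pow(t)-\Pow(t')\ge\log\bigl(\kappa/(21e)\bigr)>\log\kappa-6$.
\end{proof}

Averaging the bound in (i) over $u$ gives a power-seeking theorem for every symmetric prior. For many priors it is uniform in the number of outcomes. Suppose that the utilities are drawn independently from a density on an interval, and that the density's largest value there is at most $\Lambda$ times its smallest. It may have any number of peaks. Let $D_k$ be the distance from the $k$th best utility to the top of the interval, and let $s^*=\max_kD_k/k$. Then $s\le s^*$ and $D_1\le s^*$, so $js/(s+d_j)\le js^*/(s^*+d_j)\le js^*/D_j$. Writing the $D_k$ as quantiles of uniform order statistics and using \eqref{e:order}, we get
\[
\kappa\le\Lambda\,\frac{\max_kU_k/k}{\min_jU_j/j},\qquad\text{and so}\qquad\Pr[\kappa>\Lambda y^2]\le\frac2y .
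\]
Under any fixed mixture of such distributions, then, the probability of giving up $g$ bits of $\Pow$ tends to zero as $g$ grows, uniformly over all trees and all $n$.

Proposition \ref{p:resist} also explains Tarsney's incompleteness result. His proof uses two kinds of agent, one with a single bad outcome and one with a single good outcome. Their resistances are $n-1$ and (for $n\ge5$) $n/5$. Since $\Pow$ spans only about $\log n$ bits, these agents can be brought to forgo nearly the whole range. They show that symmetry alone is not enough. But they lie at one extreme of a scale, and agents of low resistance seek power in every choice where much of it is at stake.

\section{Every measure needs a margin}
\label{s:margin}

The results so far predict a majority for the more powerful tree only when its advantage exceeds some margin. One might hope that a better measure would need no margin. Tarsney's negative result leaves room for this hope, because it depends on disagreement \emph{between} priors. Perhaps each prior has its own measure that a majority always follows.

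No symmetric prior does. Call a tree \emph{ordinary} if its set of lotteries has nonempty interior in the probability simplex and each of those lotteries gives every outcome positive probability. The lottery set of any tree can be approximated as closely as we like by those of ordinary trees.

\begin{proposition}\label{p:chaos}
For any ordinary trees $t$ and $t'$, there is a sequence of ordinary trees $t=t_0,t_1,\dots,t_N=t'$ such that, under every symmetric prior and for every $i<N$,
\[
\Pr[u(t_{i+1})>u(t_i)]\ge1-\frac1n .
\]
\end{proposition}

The proof is in the appendix. The result is an analogue of the ``chaos'' theorems for majority voting of \citet{mckelvey} and \citet{schofield}. In those theorems the sequence is built for a given electorate, whereas here one sequence works for all symmetric priors at once. The figure $1-1/n$ is the best possible. If it were exceeded under the prior that picks one outcome at random and values only that, each step would have to raise the greatest attainable probability of every outcome, and we could never return to our starting point.

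Now fix any one symmetric prior. Suppose that $\Phi$ is a measure such that, whenever $\Phi(t)>\Phi(t')$, the agent chooses $t$ over $t'$ at least half the time. Since $1-1/n>1/2$, $\Phi$ cannot decrease along a sequence of the above kind. Such sequences run in both directions between any two ordinary trees, so $\Phi$ is constant on them. A useful numerical measure of power must therefore allow a margin of error.

It also follows that convergence claims cannot be chained. A series of steps, each strictly instrumentally convergent, can lead from nearly absolute power to nearly none. Different agents dissent at different steps, and an agent who foresaw the whole series would not complete it. There is no conflict with Proposition \ref{p:main}, which implies that each step costs at most $\log(n/(n-1))$ bits, so that the series must be long.

\section{Gambling on absolute power}
\label{s:absolute}

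We can now take up Tarsney's question about risky attempts. An agent can either accept a status quo $t_0$ or make a bid for absolute power. The bid fails with probability $\varepsilon>0$, in which case the agent is left with a tree $t_F$ and also loses $c\ge0$ units of utility. The trees $t_0$ and $t_F$ are arbitrary. Under the uniform prior, define the \emph{critical risk}
\[
\varepsilon^*=\frac{2^{-\Pow(t_0)}}{c+\E r_{t_F}} .
\]
This is the typical shortfall in the status quo divided by the expected shortfall after failure.

\begin{proposition}\label{p:bid}
Under the uniform prior,
\[
\Pr[\text{declining is optimal}]\le\frac{\varepsilon}{\varepsilon^*}+\frac{2^{\Pow(t_0)}}{n}
\qquad\text{and}\qquad
\Pr[\text{bidding is optimal}]\le e^\gamma\,\frac{\varepsilon^*}{\varepsilon}.
\]
\end{proposition}

\begin{proof}
The shortfall from bidding is $r=(1-\varepsilon)\,r_{t^*}+\varepsilon\,(c+r_{t_F})$, which is concave and admissible. With $D=c+\E r_{t_F}$, Jensen's inequality and \eqref{e:reverse} give
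\[
e^{-\gamma}\varepsilon D\le\exp(\E\ln r)\le\varepsilon D+1/n .
\]
Now apply \eqref{e:key} with $(f,h)=(r_{t_0},r)$, and again with $(f,h)=(r,r_{t_0})$.
\end{proof}

The term $2^{\Pow(t_0)}/n$ is small unless the agent is already within a few bits of absolute power. Apart from that case, there is a threshold: nearly all agents bid when the risk is well below $\varepsilon^*$, and nearly all decline when it is well above. Each additional bit of power in the status quo halves the critical risk. Within this model, giving an agent one more bit of power peacefully deters it about as much as doubling the expected shortfall after failure.

The proposition also bears on Thorstad's question of how much power agents will seek. Suppose that in the status quo, with probability $\eta$, human overseers step in and impose a fixed lottery, and that otherwise the agent does as it likes.\footnote{\citet{clark} argues that such a veto is a cost for a wide class of goals. The question here is what proportion of goals would accept a given risk to remove it.} Then $\Pow(t_0)\le\log(e/\eta)$. Since $\E r_{t_F}\le1/2$, the probability that the agent declines to bid is at most
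\[
\frac e\eta\left(\varepsilon\Bigl(c+\frac12\Bigr)+\frac1n\right).
\]
So for a given penalty, once the risk of failure and $1/n$ are both well below $\eta$, nearly all agents will gamble to remove the overseers' remaining control, however small that control may be.

\section{Conclusion}
\label{s:conclusion}

Under a log-concave prior, the probability that an agent will give up power falls exponentially with the amount at stake, in every decision problem. Under an arbitrary symmetric prior, it falls exponentially beyond a threshold set by the resistance of the agent's goals. Three limitations of these results point to further work.

First, my measure counts progress toward an upper bound on utility. If the prior is such that no tree brings a typical agent near that bound, then $\Pow_\mu$ varies little and Proposition \ref{p:main} says little. Agents of high resistance may well pursue other kinds of power, such as the ability to shift the probabilities of a few extreme outcomes. Proposition \ref{p:resist} does not classify those.

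Second, other agents have appeared only as chance events or as adversaries. When an agent with random goals will try to disempower another agent, who has goals of its own and can anticipate the attempt, is a further question.

Third, I have not argued that trained AI systems have goals of low resistance, or that they resemble draws from a symmetric prior. An agent that is almost equally content with a large share of the outcomes has high resistance, and training might produce such agents. It might also produce agents who care about the means they use. Whether it does is an empirical matter. But the power-seeking premise can no longer be set aside merely on the ground that real choices involve tradeoffs and lack the symmetries that earlier theorems required.

\appendix
\section{Appendix: Proof of Proposition \ref{p:chaos}}

The idea is to cut the passage from $t$ to $t'$ into many small changes, each of which benefits every agent outside a set of probability at most $1/n$.

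\begin{proof}
Subtracting its mean from a utility function changes no comparison. So we work in the space $V$ of functions $v:\Out\to\mathbb{R}$ that sum to zero, which has dimension at least $2$. Let $\Sigma$ be its Euclidean unit sphere. Identify each lottery with a point of $V$ by subtracting the uniform lottery. Then $v\mapsto v(t)$ is the support function of $\Lot(t)$, and the support function of the whole simplex is $H(v)=\max_ov(o)$, which is positive on $\Sigma$. Conversely, every convex function $h$ on $V$ that is positively homogeneous of degree one is the support function of a compact convex set. That set lies in the interior of the simplex just in case $h<H$ on $\Sigma$.

\emph{Smooth endpoints.} Since $t$ is ordinary, there is $a\in(0,1)$ with $v(t)\le aH(v)$ for all $v$. Choose $q\ge3$ with $an^{1/q}<1$, and an interior point $l$ of $\Lot(t')$. For $\beta>0$, define
\[
h_0(v)=a\Bigl(\sum_o\max\{v(o),0\}^q\Bigr)^{1/q}+\beta|v|,\qquad h_1(v)=v(l)+\beta|v| .
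\]
Fix $\beta$ small enough that, on $\Sigma$,
\begin{equation}\label{e:ends}
v(t)+\beta\le h_0(v)<H(v)\qquad\text{and}\qquad h_1(v)<v(t')<H(v).
\end{equation}
Both functions are twice continuously differentiable away from the origin, and each is a convex function plus $\beta|v|$.

\emph{Small sets of agents.} For each nonempty proper subset $S$ of $\Out$, let $W_S$ be the set of $v$ that rank every outcome in $S$ strictly above every outcome outside $S$. These open cones cover $V\setminus\{0\}$, since we can take $S$ to be the set of best outcomes. For fixed $k$, the $\binom nk\ge n$ cones with $|S|=k$ are disjoint, and they are equally probable under any symmetric prior. So each has probability at most $1/n$.

Enumerate the cones as $W_1,\dots,W_J$. Take a smooth partition of unity $\psi_1,\dots,\psi_J$ on $\Sigma$ with $\psi_j$ vanishing outside $W_j$, and extend each $\psi_j$ to be constant along rays. Put
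\[
\varphi_j(v)=\psi_j(v)\bigl(h_1(v)-h_0(v)-|v|\bigr)+|v|/J,\qquad\varphi_j(0)=0 .
\]
These functions are positively homogeneous of degree one and twice continuously differentiable away from the origin. They sum to $h_1-h_0$, and $\varphi_j=1/J$ on $\Sigma\setminus W_j$.

\emph{The sequence.} Let $M$ be a large integer. Starting from $h_0$, add $\varphi_1/M,\dots,\varphi_J/M$ in turn, and go through this cycle $M$ times. We end at $h_1$. Every function along the way has the form
\[
h=(1-\theta)h_0+\theta h_1+F/M,
\]
where $\theta\in[0,1]$ and $F$ is one of the finitely many partial sums $\varphi_1+\dots+\varphi_j$ (possibly empty).

At $v\in\Sigma$, the Hessian of $|v|$ is the orthogonal projection onto $v^\perp$. The Hessian of $F$ annihilates $v$, by homogeneity, and is bounded on $\Sigma$. So for large $M$, the function $\frac\beta2|v|+F/M$ has positive semidefinite Hessian away from the origin. It is thus convex on every line that misses the origin, and by continuity on every line. Hence $h$ is a convex function plus $\frac\beta2|v|$, and is the support function of a convex set with nonempty interior. By \eqref{e:ends} and the compactness of $\Sigma$, we also have $h<H$ on $\Sigma$ when $M$ is large.

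Fix such an $M$. Approximate each of these finitely many convex sets from inside by a polytope with nonempty interior, so that on $\Sigma$ the support function drops by less than $\min\{\beta,1/(MJ)\}$. Each polytope is the lottery set of an ordinary tree. List these trees in order, with $t$ before them and $t'$ after them.

By \eqref{e:ends}, every nonzero $v$ strictly favors both the first step and the last. A step that adds $\varphi_j/M$ raises the support function by $1/(MJ)$ on $\Sigma\setminus W_j$ before the approximation, and so by a positive amount after it. Every nonzero $v$ outside $W_j$ therefore strictly favors that step. Under any symmetric prior, such $v$ have probability at least $1-1/n$.
\end{proof}

\end{document}
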